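# Selective Sampling for Best-arm Identification from Arbitrary Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies *selective sampling* when nothing is assumed about how the examples or their labels are generated. A learner watches a stream, decides on the spot which labels to buy, and must then name a predictor whose average loss on the whole stream is within $\epsilon$ of the best in a given class. The best average loss is at most $\beta$. Over classes of VC dimension $d$ and Littlestone dimension $\ell$, we show that the worst-case label complexity is
$$\frac{d\beta^2}{\epsilon^2}+\min\Big\{\frac{\sqrt{d\ell}}{\epsilon},\ \frac{d\beta}{\epsilon^2}\Big\}$$
up to a factor $O(\log(1/\epsilon))$. Thus a finite Littlestone dimension gives, on every stream, the leading term that was only recently attained for IID data. It is also necessary: for every class with $\ell=\infty$, no selection rule improves on the $\beta/\epsilon^2$ rate of uniform sampling. If the stream can react to the learner's queries, the leading coefficient changes from $d$ to $\ell$ for every class. Our algorithm handles any bounded loss that is the square of a metric, and for such losses it also improves the classical small-loss bound for label-efficient prediction.

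## 1 Introduction

We study best-arm identification from an *arbitrary* stream. At each time $t=1,\dots,U$, Nature picks an example $x_t$ and a label $y_t$, and shows only $x_t$. The learner either requests $y_t$ or loses it forever. Each arm $z$ in a known set $\mathcal Z$ is a predictor. At the end, the learner must output an arm whose average loss on all $U$ examples, labeled or not, is within $\epsilon$ of the smallest. It wants to do so with as few labels as possible.

Camilleri, Xiong, Fazel, Jain and Jamieson [1] analyzed selective sampling for IID streams, both in a linear model and for agnostic classification. They closed by asking what can be guaranteed under dependence over time and model mismatch, and cautioned that arbitrary streams may leave only trivial algorithms. The IID benchmark has since moved. Let $\beta$ bound the error of the best classifier. Hanneke [2] proved that the leading term of the label complexity is $d\beta^2/\epsilon^2$ for every class of VC dimension $d$, a factor $\beta$ below passive learning. Both results use past examples to plan for future ones, which is impossible on an arbitrary stream.

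We show that the saving of a factor $\beta$ needs no stochastic assumption, and we identify exactly the classes for which it survives.

As an example, suppose a bank owns many fraud detectors and wants to know at the end of the year which one did best. The true status of a transaction is learned only by an immediate, costly audit. Transactions follow no fixed distribution, and no detector is exactly right. Fraudsters may even change tactics after noticing an audit. The bank would still like to concentrate its audits where they matter.

Our contributions are the following.

- We determine the worst-case label complexity on arbitrary streams up to one logarithmic factor. Dropping the IID assumption affects only the lower-order term, where the geometric mean of the VC and Littlestone dimensions appears.
- We classify all VC classes into three rates. In particular, selective sampling beats uniform sampling on arbitrary streams if and only if the class is online learnable.
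- For streams that react to the queries, we show that the leading coefficient is the Littlestone dimension, for every class.
- Our algorithm covers multiclass and regression losses, and it can also predict online with the same label savings.

The table gives worst-case label complexities over classes with the dimensions shown, for $\beta\ge\epsilon$ and up to logarithmic factors.

| Stream | Labels | Source |
|---|---|---|
| IID | $d\beta^2/\epsilon^2+d/\epsilon$ | [2] |
| Arbitrary, fixed in advance | $d\beta^2/\epsilon^2+\min\{\sqrt{d\ell},\,d\beta/\epsilon\}/\epsilon$ | Theorems 1 and 3 |
| Arbitrary, reacts to queries | $\ell\beta^2/\epsilon^2+\ell/\epsilon$ | Theorems 1 and 3 |

### 1.1 Related Work

**Selective Sampling from IID Streams.** Agnostic guarantees were long stated in terms of the disagreement coefficient [3, 4, 5] or an experimental design [1, 6]. For some classes these bounds are no better than the passive rate. Hanneke [2] removed this obstacle and matched the $d\beta^2/\epsilon^2$ lower bound of [7, 4]. His leading term has no logarithmic factor, whereas ours has one for infinite classes. Drifting marginals [8] and corrupted labels [9] have also been studied, with a stochastic model underneath.

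**Selective Sampling from Adversarial Streams.** One line of work allows arbitrary examples but requires a well-specified label model [10, 11, 12]. The negative result cited in [1] comes from [11]. Our savings likewise disappear when $\beta$ is a constant.

With arbitrary labels, Cesa-Bianchi, Lugosi and Stoltz [13] obtain average regret $\epsilon$ from about $(\beta/\epsilon^2)\log|\mathcal Z|$ uniformly sampled labels. The closest algorithms to ours are those of Karimi et al. [14], who also study identification, and Castro, Hellström and van Erven [15]. Both run exponential weights and query with a probability given by the weighted disagreement and a floor. We take this form of selection rule from them. Their label savings are proved for stochastic streams with a gap. To our knowledge, no bound of order $\beta^2/\epsilon^2$ was known for general classes on arbitrary streams.

**Adversarial Sampling and Best-Arm Identification.** Ben-Eliezer and Yogev [16] and Alon et al. [17] study sampling from a stream that sees which items are kept. The latter show that the Littlestone dimension governs uniform convergence there. In our problem it matters even when the stream is fixed in advance, although uniform convergence then needs only finite VC dimension. Best-arm identification with non-stationary rewards is studied in [18, 19], where the learner chooses its own measurements.

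## 2 Selective Sampling from an Arbitrary Stream

Let $(\mathcal Y,D)$ be a compact metric space of diameter at most $1$, and let $\mathcal Z$ be a set of maps $\mathcal X\to\mathcal Y$. The learner knows $\mathcal Z$, $U$, $\beta$ and $\epsilon$. At each time $t=1,\dots,U$:

1. Nature picks $(x_t,y_t)$ and reveals $x_t$.
2. The learner picks $P_t\in[0,1]$ and draws $Q_t\sim\mathrm{Bernoulli}(P_t)$. If $Q_t=1$, it observes $y_t$.

The learner then outputs $\widehat z\in\mathcal Z$. The loss of an arm is
$$\mathrm{err}(z)=\sum_{t=1}^U D(z(x_t),y_t)^2 .$$
This includes the square loss. Since the square root of a metric is a metric, it also includes the absolute loss and the 0/1 loss with any finite number of classes.

A stream is *fixed* if it is chosen before the game. It is *reactive* if $(x_t,y_t)$ may depend on everything that happened before time $t$. In both cases Nature's only constraint is $\min_z\mathrm{err}(z)\le\beta U$.

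**Definition 1.** An algorithm is *$(\epsilon,\delta)$-PAC with $\mathcal L$ labels* for a type of stream if it never requests more than $\mathcal L$ labels and, on every stream of that type, $\mathrm{err}(\widehat z)\le\min_z\mathrm{err}(z)+\epsilon U$ with probability at least $1-\delta$.

Throughout, $0<\epsilon\le\beta\le1/2$ and $\epsilon\le1/200$. The letters $c,C$ denote positive universal constants.

### 2.1 Optimal design

We first explain informally where the rate comes from. Suppose the learner makes a guess $\bar y_t$ before deciding whether to query. Write
$$u_t(z)=D(z(x_t),\bar y_t)^2,\qquad a_t=D(\bar y_t,y_t)^2,\qquad r_t(z)=D(z(x_t),y_t)^2-a_t-u_t(z).$$
The term $a_t$ is the same for all arms, and $u_t(z)$ is known without the label. So only $r_t(z)$ has to be estimated. This is the control variate of augmented inverse-probability weighting [20, 21]. The triangle inequality gives
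$$r_t(z)^2\le4\,u_t(z)\,a_t. \tag{1}$$
The variance of the importance-weighted estimate is therefore at most $4\sum_tu_t(z)a_t/P_t$. For classification, the design of [1] controls the analogous sum without the factor $a_t$.

The learner does not know where $a_t$ is large, but it can make this irrelevant. Let $v_t$ be the average of $u_t(z)$ under some distribution over good arms, and set $P_t=\gamma v_t$. The average variance is then at most $4\sum_ta_t/\gamma$, wherever the mistakes fall, and the cost is $\gamma\sum_tv_t$ labels. If both sums are $O(\beta U)$, accuracy $\epsilon U$ costs $O(\beta^2/\epsilon^2)$ labels.

It remains to find good arms online, and to control the variance of *every* arm rather than an average.

### 2.2 Main results

The *Littlestone dimension* of a class of $\pm1$ classifiers is the largest depth of a complete binary tree, with examples at its nodes and signs on its edges, in which every root-to-leaf path agrees with some classifier. It is at least the VC dimension and at most the base-2 logarithm of the class size.

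**Theorem 1 (Lower bound).** *For any integers $1\le d\le\ell$ there is a class of VC dimension $d$ and Littlestone dimension at most $\ell$ with the following property. For some $U$, every algorithm that is $(\epsilon,10^{-6})$-PAC with $\mathcal L$ labels for fixed streams under the 0/1 loss satisfies*
$$\mathcal L\ge c\left(\frac{d\beta^2}{\epsilon^2}+\frac{\min\{\sqrt{d\ell},\,d\beta/\epsilon\}}{\epsilon}\right).$$

Repeating each example extends the bound to all multiples of $U$, so it is not an effect of short streams.

For the upper bound, call an *expert* any rule $f$ that computes a prediction $f_t$ from $x_1,\dots,x_t$. A finite set $\mathcal F$ of experts *covers* $\mathcal Z$ if, for every sequence $x_1,\dots,x_U$ and every $z\in\mathcal Z$, some $f\in\mathcal F$ has $f_t=z(x_t)$ for all $t$. A finite $\mathcal Z$ covers itself. Let $N\le|\mathcal F|$ be the largest number of distinct vectors $(z(x_1),\dots,z(x_U))$ on any one sequence.

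**Theorem 2 (Upper bound).** *Let $\mathcal F$ cover $\mathcal Z$, and put $K=\log(5|\mathcal F|/\delta)$. Put $k=\log(5N/\delta)$ for fixed streams and $k=K$ for reactive streams. There is an algorithm that is $(\epsilon,\delta)$-PAC with*
$$\mathcal L\le C\left(\frac{k\beta^2}{\epsilon^2}+\frac{\min\{\sqrt{kK},\,k\beta/\epsilon\}}{\epsilon}\right)$$
*labels. In particular, $C(\beta^2/\epsilon^2+1/\epsilon)\log(5|\mathcal Z|/\delta)$ labels suffice for any finite $\mathcal Z$ on any reactive stream.*

For classifiers we will arrange that $k=O(d\log(1/\epsilon))$ and $K=O(\ell\log(1/\epsilon))$, so the two theorems match up to that logarithm.

### 2.3 Selective Sampling Algorithm

> **Algorithm 1.** Input: a cover $\mathcal F$ and parameters $\eta,\lambda,\gamma>0$. Set $w_1(f)=1$ for all $f\in\mathcal F$.
>
> For $t=1,\dots,U$:
>
> 1. Observe $x_t$. Let $\mu_t$ be the distribution proportional to $w_t$.
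> 2. Choose $\bar y_t\in\arg\min_{y\in\mathcal Y}\mathbb E_{f\sim\mu_t}D(f_t,y)^2$, and let $v_t$ be the minimum value.
> 3. Request $y_t$ with probability $P_t=\min\{1,\ 20\sqrt\lambda+\gamma v_t\}$.
> 4. With $u_t(f)$ and $r_t(f)$ defined as for arms, set
> $$\widehat\Delta_t(f)=u_t(f)+\frac{Q_t\,r_t(f)}{P_t},\qquad w_{t+1}(f)=w_t(f)\exp\Big(-\eta\widehat\Delta_t(f)+2\lambda\,\frac{Q_t(1-P_t)\,r_t(f)^2}{P_t^2}\Big).$$
>
> Output an arm $\widehat z\in\mathcal Z$ that minimizes $\sum_t\widehat\Delta_t(z)$.

For classification, $\bar y_t$ is the weighted majority vote and $v_t$ is the weight of the minority. An expert loses weight when its estimated loss is high. It *gains* weight when its estimate is noisy, which draws queries toward the examples where it dissents. This bonus is in the spirit of Exp3.P [22], and it takes the place of the explicit variance constraints in [1, 5].

The weights range over the large cover $\mathcal F$, but they only have to control variances up to a constant factor. The accurate comparison of losses involves only the $N$ prediction vectors of the actual stream. This is why $K$ stays out of the leading term. When $K$ is so large that the second entry of the minimum in Theorem 2 applies, we sample uniformly instead.

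## 3 Selective Sampling for Binary Classification

Let $\mathcal H$ be a class of $\pm1$ classifiers with $|\mathcal H|\ge3$, VC dimension $d<\infty$ and Littlestone dimension $\ell\le\infty$. Its *eluder dimension* $\mathfrak e$ [23, 24] is the supremum of all $n$ for which there are $x_1,\dots,x_n$ and $h_0,\dots,h_n\in\mathcal H$ such that each $h_i$, $i\ge1$, agrees with $h_0$ on $x_1,\dots,x_{i-1}$ but not on $x_i$.

Let $\mathcal L_{\rm fix}$ and $\mathcal L_{\rm react}$ be the least label budgets that admit, for every $U$, an $(\epsilon,10^{-6})$-PAC algorithm for fixed and reactive streams respectively.

**Theorem 3.** *The following hold for every such class.*

*(a) For fixed streams,*
$$c\Big(\frac{d\beta^2}{\epsilon^2}+\min\Big\{\mathfrak e,\frac1\epsilon\Big\}\Big)\le\mathcal L_{\rm fix}\le C\log\frac1\epsilon\,\Big(\frac{d\beta^2}{\epsilon^2}+\min\Big\{\sqrt{d\ell},\frac{d\beta}{\epsilon}\Big\}\frac{\min\{\mathfrak e\beta,1\}}{\epsilon}\Big).$$

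*(b) If $\ell=\infty$, then $\mathcal L_{\rm fix}\ge c\beta/\epsilon^2$.*

*(c) For reactive streams,*
$$\mathcal L_{\rm react}\le C\log\frac1\epsilon\,\Big(\frac{\ell\beta^2}{\epsilon^2}+\frac{\ell\min\{\mathfrak e\beta,1\}}{\epsilon}\Big),$$
*and $\mathcal L_{\rm react}\ge c\,\ell\beta^2/\epsilon^2$ whenever $\beta\ge200\epsilon$.*

**Corollary 1.** *Up to constants depending on $\mathcal H$ and a factor $\log(1/\epsilon)$, the label complexity $\mathcal L_{\rm fix}$ equals*

- *$\beta^2/\epsilon^2$ if $\mathcal H$ is finite;*
- *$\beta^2/\epsilon^2+1/\epsilon$ if $\mathcal H$ is infinite and $\ell<\infty$;*
- *$\beta/\epsilon^2$, the rate of uniform sampling, if $\ell=\infty$.*

Thresholds on the real line, the textbook success of active learning, fall in the last case. The hard streams for them need very high precision, however. A weak smoothness condition restores the savings for every VC class, under the usual measurability conventions.

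**Corollary 2.** *Suppose that, given the past, each $x_t$ has density at most $1/\sigma$ with respect to a known distribution $\nu$. The stream may be reactive and the labels arbitrary. Then $Cd\log(2U/\sigma)\,(\beta^2/\epsilon^2+1/\epsilon)$ labels suffice for an $(\epsilon,10^{-6})$-PAC algorithm.*

## 4 Online Prediction

Now suppose the learner must also predict each $y_t$ before it can see it. Algorithm 1 can do so by drawing $f\sim\mu_t$ and predicting $f_t$.

**Theorem 4.** *Let $K$ be as in Theorem 2, and suppose $U\ge1200K\beta/\epsilon^2$. With suitable parameters, on every reactive stream and with probability at least $1-\delta$, Algorithm 1*

- *has total prediction loss at most $\min_z\mathrm{err}(z)+\epsilon U$, and*
- *requests at most $CK(\beta^2/\epsilon^2+1/\epsilon)$ labels.*

*Conversely, let $\mathcal H$ be as in Section 3 with $\ell<\infty$, let $\beta\ge16\epsilon$, and let $U$ be large enough. Any learner that meets the first guarantee with probability $9/10$ on all fixed streams needs a budget of at least $c\,\ell\beta^2/\epsilon^2$ labels.*

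The condition on $U$ is the one under which the usual small-loss regret bound gives average regret $\epsilon$ with *all* labels. So the $K\beta/\epsilon^2$ labels of [13] drop to $K(\beta^2/\epsilon^2+1/\epsilon)$, at only a constant-factor cost in time. The result of [13] covers all bounded losses, while ours uses the metric and the experts' visible predictions.

## 5 Conclusion

Agnostic selective sampling needs neither independence nor stationarity. For online learnable classes it attains the IID leading term, up to a logarithm, on every fixed stream. For all other VC classes, uniform sampling already has the optimal dependence on $\beta$ and $\epsilon$.

Several gaps remain. Our bounds differ by a factor $\log(1/\epsilon)$, and the lower-order term is tight in the worst case over classes rather than for each class. The algorithm takes $\beta$ as an input, and its running time grows with the size of the cover. Finally, the $\sqrt{d\ell}/\epsilon$ lower bound uses the requirement that the output belongs to the class.

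## A Selective Sampling Lower Bound

We use random streams. By averaging, a PAC algorithm must succeed on these too. Some rounds are marked *noisy* and the others *clean*. The noisy rounds are split into $g$ groups of at most $m$ rounds each. Write
$$G(h)=\sum_{t\text{ noisy}}y_t\,h(x_t).$$
The learner's *view* consists of all the examples, its own coins and the labels it requested.

**Lemma 1.** *Let $\kappa=1/14400$. Suppose the learner requests at most $\kappa gm$ noisy labels in expectation, and that:*

1. *the mark and group of a round are decided before its label, and each noisy label is a uniform sign, independent of the past and of $Q_t$;*
2. *given the view and the marks, each unrequested noisy label has mean zero;*
3. *every classifier in the class changes sign at most once along each group;*
4. *some random $h^\circ$ in the class is correct on all clean rounds and has $\mathbb E\,G(h^\circ)\ge g\sqrt m/10$.*

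*Then the output $\widehat h$ has $\mathrm{err}(\widehat h)-\mathrm{err}(h^\circ)\ge g\sqrt m/80$ with probability greater than $10^{-6}$.*

*Proof.* Let $n_j$ be the number of requests in group $j$. The partial sums of the requested labels in that group form a martingale. By Doob's inequality, their largest absolute value has $L^2$ norm at most $2\sqrt{\mathbb En_j}$. By condition 3, these rounds contribute at most three times that largest value to $|G(h)|$, for every $h$. By condition 2, unrequested rounds contribute nothing to $\mathbb E\,G(\widehat h)$. Hence
$$\mathbb E\,G(\widehat h)\le6\sum_j\sqrt{\mathbb En_j}\le6g\sqrt{\kappa m}=g\sqrt m/20 .$$
Let $Y=G(h^\circ)-G(\widehat h)$, so that $\mathbb EY\ge g\sqrt m/20$. The same use of Doob's inequality on all noisy labels gives $\mathbb EY^2\le(12g\sqrt m)^2$. By Cauchy–Schwarz,
$$\mathbb P(Y\ge\mathbb EY/2)\ge\frac{(\mathbb EY/2)^2}{\mathbb EY^2}\ge480^{-2}>10^{-6}.$$
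Finally, $\mathrm{err}(\widehat h)-\mathrm{err}(h^\circ)\ge Y/2$, because $h^\circ$ is correct on the clean rounds. ∎

We apply the lemma with
$$1\le m\le m_0:=\max\Big\{1,\Big\lfloor\Big(\frac{\beta}{200\epsilon}\Big)^2\Big\rfloor\Big\},\qquad n=\Big\lfloor\frac{\sqrt m}{100\epsilon}\Big\rfloor,\qquad U=gn. \tag{2}$$
Then $g\sqrt m/80>\epsilon U$, so the conclusion of the lemma means failure. Also $n\ge\sqrt m/(200\epsilon)$.

If $\beta\ge200\epsilon$, this gives $m\le\beta n$, and so $\mathrm{err}(h^\circ)\le\beta U$. Otherwise $m=1$, and in both constructions below $h^\circ$ then has zero loss. In either case the stream is admissible and $n\ge2m$.

### A.1 Proof of Theorem 1, part I

We show that every class with $|\mathcal H|\ge3$ needs $cd\beta^2/\epsilon^2$ labels, following the idea of [7, 4]. Let $g=\max\{d-1,1\}$. There is a labeled example, which we call the *padding*, such that the classifiers consistent with it shatter $g$ points. For $d\ge2$, take one point of a shattered set. For $d=1$, take any point and a label shared there by two classifiers.

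Set $m=m_0$. Present the padding $U-gm$ times as clean rounds. Then present each shattered point $m$ times, as one group, with independent uniform labels. Conditions 1–3 are immediate. Let $h^\circ$ agree with the padding and with the majority label of each group. Khintchine's inequality gives $\mathbb E\,G(h^\circ)\ge g\sqrt{m/2}$. By Lemma 1, $\mathcal L>\kappa gm_0\ge cd\beta^2/\epsilon^2$.

### A.2 Proof of Theorem 1, part II

Let $\mathcal X$ be the nodes of $d$ disjoint rooted trees of depth $\lfloor\ell/d\rfloor$, in which every internal node has countably infinitely many children. A classifier chooses one node in each tree. It labels $+1$ exactly the non-root nodes on the paths from the roots to the chosen nodes.

No two nodes of one tree are shattered, and one non-root node from each tree gives a shattered set. So the VC dimension is $d$. Each classifier has at most $\ell$ positive points, so the Littlestone dimension is at most $\ell$.

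Take $g=d$ and $m=\min\{m_0,\lfloor\ell/d\rfloor\}$ in (2). The stream spends $n$ rounds in each tree, starting from its root, and the noisy rounds in that tree form one group. In each round it presents a new child of the current node.

- With probability $2m/n$ the round is noisy. The label is a uniform sign, and the child becomes the current node.
- Otherwise the round is clean. The label is $-1$, and the current node does not change.

After $m$ noisy rounds, the remaining rounds for that tree are clean and present the root with label $-1$. The whole stream can be drawn before the game.

The examples and marks are independent of the noisy labels, which gives conditions 1 and 2. The noisy nodes of a tree form a path, and every classifier is positive on an initial segment of it. This gives condition 3.

In each tree, let $h^\circ$ choose the end of the noisy path if the noisy labels have positive sum, and the root otherwise. It is correct on all clean rounds. A binomial variable with integer mean $2m$ has median $2m$, so each group reaches size $m$ with probability at least $1/2$. Thus $\mathbb E\,G(h^\circ)\ge\frac12g\sqrt{m/2}$, which gives condition 4.

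The learner must decide on a request before it can tell whether the round is noisy. So it requests at most $2m\mathcal L/n$ noisy labels in expectation. Lemma 1 forces
$$\mathcal L>\frac{\kappa dn}{2}\ge\frac{cd\sqrt m}{\epsilon}\ge\frac{c\min\{\sqrt{d\ell},\,d\beta/\epsilon\}}{\epsilon}.$$
Taking the larger of this bound and that of part I proves Theorem 1. ∎

## B Selective Sampling Algorithm

Let $\mathbb E_t$ denote expectation given the past and $(x_t,y_t)$. We use a standard form of Freedman's inequality. If $|\zeta_t|\le1$ and $\mathbb E_t\zeta_t=0$, then $\mathbb E_te^{\zeta_t}\le\exp(\mathbb E_t\zeta_t^2)$, because $e^x\le1+x+x^2$ on $[-1,1]$. By Ville's inequality, with probability at least $1-e^{-x}$,
$$\sum_{t\le T}\zeta_t\le\sum_{t\le T}\mathbb E_t\zeta_t^2+x\qquad\text{for all }T. \tag{3}$$
Taking $\zeta_t=Q_t-P_t$ shows that, with probability at least $1-\delta/5$,
$$\sum_tQ_t\le2\sum_tP_t+k. \tag{4}$$

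### B.1 The potential inequality

Define
$$\phi_t=\mathbb E_{f\sim\mu_t}D(f_t,y_t)^2,\qquad\Delta_t(f)=D(f_t,y_t)^2-a_t,\qquad s_t(f)=\frac{1-P_t}{P_t}\,r_t(f)^2 .$$
Then $\widehat\Delta_t(f)$ has conditional mean $\Delta_t(f)$ and conditional variance $s_t(f)$. Put $\Phi=\sum_t\phi_t$ and $S(f)=\sum_ts_t(f)$. The choice of $\bar y_t$ and the triangle inequality give
$$v_t\le\phi_t,\qquad a_t\le2v_t+2\phi_t\le4\phi_t. \tag{5}$$

**Lemma 2.** *Suppose $20\sqrt\lambda\le1$ and $\eta\le\sqrt\lambda/2$. On any reactive stream, with probability at least $1-2\delta/5$, every $f\in\mathcal F$ satisfies*
$$\eta\Phi+\lambda S(f)\le\eta\,\mathrm{err}(f)+2K+\Big(\frac{64\lambda}{\gamma}+10\eta^2\Big)\Phi .$$

*Proof.* Suppressing $f$, the update can be written as
$$\log\frac{w_{t+1}}{w_t}=-\eta\Delta_t+2\lambda s_t+\zeta_t,\qquad\zeta_t=\Big(\frac{Q_t}{P_t}-1\Big)(-\eta r_t+2\lambda s_t).$$
By (1), $|r_t|\le2$. Since $P_t\ge20\sqrt\lambda$, we have $2\lambda s_t\le\sqrt\lambda\,|r_t|/5$, and hence $|-\eta r_t+2\lambda s_t|\le\sqrt\lambda\,|r_t|$. It follows that
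$$\mathbb E_t\zeta_t=0,\qquad|\zeta_t|\le1,\qquad\mathbb E_t\zeta_t^2\le\lambda s_t\le1/100 .$$

Let $W_t=\sum_fw_t(f)$. Apply (3) to $-\zeta_t$ with $x=K$, and take a union bound over $\mathcal F$. With probability at least $1-\delta/5$, every $f$ satisfies
$$\log W_{U+1}\ge\log w_{U+1}(f)\ge-\eta\Big(\mathrm{err}(f)-\sum_ta_t\Big)+\lambda S(f)-K. \tag{6}$$

In the other direction,
$$\mathbb E_t\frac{W_{t+1}}{W_t}\le\mathbb E_{\mu_t}e^{-\eta\Delta_t+3\lambda s_t}\le1+\mathbb E_{\mu_t}\big[-\eta\Delta_t+4\lambda s_t+2\eta^2\Delta_t^2\big],$$
where the last step uses $18\lambda^2s_t^2\le\lambda s_t$. We bound the three terms.

- By definition, $\mathbb E_{\mu_t}\Delta_t=\phi_t-a_t$.
- If $P_t=1$, then $s_t=0$. Otherwise $P_t\ge\gamma v_t$, so (1) and (5) give $\mathbb E_{\mu_t}s_t\le4v_ta_t/P_t\le16\phi_t/\gamma$.
- Since losses lie in $[0,1]$, we have $\mathbb E_{\mu_t}\Delta_t^2\le\phi_t+a_t\le5\phi_t$.

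Thus $\mathbb E_t[W_{t+1}/W_t]\le e^{\psi_t}$, where
$$\psi_t=-\eta(\phi_t-a_t)+(64\lambda/\gamma+10\eta^2)\phi_t .$$
The process $W_{T+1}\exp(-\sum_{t\le T}\psi_t)$ is a nonnegative supermartingale that starts at $|\mathcal F|$. So with probability at least $1-\delta/5$ we have $\log W_{U+1}\le\sum_t\psi_t+K$. Combine this with (6). The terms $\eta\sum_ta_t$ cancel, and the lemma follows. ∎

### B.2 Proof of Theorem 2

For later use, we allow the procedure to run on only some of the rounds. Whether a round is used must be decided before its coin $Q_t$ is drawn. Sums then range over the used rounds, and (3), (4) and Lemma 2 hold with the same proofs.

**Proposition 1.** *Let $M\ge8R>0$, and let $n$ be the number of rounds used. There is a procedure that computes estimates $\widehat{\mathrm{err}}(z)$ for which the following hold with probability at least $1-\delta$.*

*(i) For some number $b$ and all $z\in\mathcal Z$,*
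$$|\widehat{\mathrm{err}}(z)+b-\mathrm{err}(z)|\le R\,\big(1+\mathrm{err}(z)/M\big).$$

*(ii) If $\min_z\mathrm{err}(z)\le M$, the number of labels is at most*
$$C\Big(\frac{kM^2}{R^2}+n\min\Big\{\frac{\sqrt{kK}}R,\frac{kM}{R^2}\Big\}\Big).$$

*Proof.* On a fixed stream, we take union bounds over its at most $N$ prediction vectors, which are deterministic. On a reactive stream, we take them over the experts. In both cases a two-sided use of (3) with $x=k$ holds for all arms with probability at least $1-2\delta/5$.

*Case 1: $K>kM^2/R^2$.* Request each label with probability $P=\min\{1,kM/R^2\}$, and let $\widehat{\mathrm{err}}$ be the importance-weighted loss. If $P=1$, it is exact. Otherwise apply (3) to $\pm(k/R)(Q_t/P-1)D(z(x_t),y_t)^2$, which is bounded by $R/M\le1$. This gives
$$|\widehat{\mathrm{err}}(z)-\mathrm{err}(z)|\le\frac{k\,\mathrm{err}(z)}{RP}+R=R\Big(1+\frac{\mathrm{err}(z)}M\Big).$$
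Part (ii) follows from (4). On a fixed stream this case needs no cover, so it also applies with $K=\infty$.

*Case 2: $K\le kM^2/R^2$.* Run Algorithm 1 with
$$\lambda=\frac{9kK}{R^2},\qquad\eta=\frac KM,\qquad\gamma=\frac{256\lambda}{\eta}=\frac{2304\,kM}{R^2}.$$
Set $\widehat{\mathrm{err}}(z)=\sum_t\widehat\Delta_t(z)$ and $b=\sum_ta_t$. If $20\sqrt\lambda\ge1$, all $n\le20\sqrt\lambda\,n$ labels are requested and both claims hold.

Otherwise $\eta\le\sqrt\lambda/2\le1/40$, and so $64\lambda/\gamma+10\eta^2\le\eta/2$. Every arm coincides with some expert on the realized stream. Lemma 2 therefore gives
$$\frac\eta2\,\Phi+\lambda S(z)\le2K+\eta\,\mathrm{err}(z)\qquad\text{for all }z. \tag{7}$$

Now apply (3) to $\pm(2k/R)(Q_t/P_t-1)r_t(z)$. These increments are bounded by $4k/(60\sqrt{kK})\le1$. Together with (7), we get
$$|\widehat{\mathrm{err}}(z)+b-\mathrm{err}(z)|\le\frac{2k}RS(z)+\frac R2\le\frac{2R}9\Big(2+\frac{\mathrm{err}(z)}M\Big)+\frac R2,$$
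which implies (i).

If some arm has loss at most $M$, then (7) gives $\Phi\le6M$. By (5),
$$\sum_tP_t\le20\sqrt\lambda\,n+6\gamma M,$$
and (4) gives (ii). The failure probabilities add up to at most $\delta$. ∎

Suppose (i) holds, $\mathrm{err}(z_*)\le M$, and $\widehat{\mathrm{err}}(\widehat z)\le\widehat{\mathrm{err}}(z_*)$. Then $x=\mathrm{err}(\widehat z)-\mathrm{err}(z_*)$ satisfies $x\le4R+(R/M)x$. Hence
$$\mathrm{err}(\widehat z)\le\mathrm{err}(z_*)+5R. \tag{8}$$
Theorem 2 follows by taking $n=U$, $M=\beta U$ and $R=\epsilon U/8$, and by making no further requests once the bound in (ii) is reached. ∎

## C Classification

Here $\delta=10^{-6}$, and constant shares of it are assigned to the steps of each proof.

### C.1 Proof of Theorem 3, upper bounds

**Shortening the stream.** Consider a set system of VC dimension $d$ and a fixed stream. With probability $1-\delta$, a uniformly random subset of $C(d+\log(1/\delta))/\epsilon^2$ rounds preserves the frequency of every set to within $\epsilon/4$; see [25]. The same holds with the Littlestone dimension in place of $d$ when the stream sees which earlier rounds were kept [17].

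Apply these facts to the sets $\{(x,y):h(x)\ne y\}$, which have the same dimensions as $\mathcal H$. After changing $\beta$ and $\epsilon$ by constant factors, we may assume $U\le Cd/\epsilon^2$ for fixed streams and $U\le C\ell/\epsilon^2$ for reactive streams.

Sauer's lemma gives $N\le\sum_{i\le d}\binom Ui$. By [26], a class of finite Littlestone dimension has a cover of size at most $\sum_{i\le\ell}\binom Ui$. Hence $K\le C\ell\log(1/\epsilon)$, and $k\le Cd\log(1/\epsilon)$ for fixed streams. Proposition 1 and (8) now give the claimed bounds with $1$ in place of $\min\{\mathfrak e\beta,1\}$.

**Skipping uncontested rounds.** To obtain the factor $\mathfrak e\beta$, we add a disagreement filter [27] and count rounds as in [23]. Let $M=\beta U$, $R=\epsilon U/8$ and $p=\min\{1,16k/M\}$.

Maintain a set of surviving classifiers, initially $\mathcal H$. A round is *contested* if the survivors disagree on $x_t$. With separate coins, *probe* each contested round with probability $p$ by requesting its label. Discard a classifier once it has more than $2pM$ errors on probed rounds.

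Let $E(h)$ and $\widehat E(h)$ count the errors of $h$ so far on contested and on probed rounds. Apply (3) to one quarter of the increments of $\pm(\widehat E-pE)$, with the union bound from Proposition 1. With probability at least $1-2\delta/5$, at all times and for all $h$,
$$|\widehat E(h)-pE(h)|\le p\,(E(h)+M)/4 .$$
(This is trivial when $p=1$.) So a best classifier $h_*$ always survives, and each survivor has $E(h)\le3M$. Survivors agree on all earlier uncontested rounds. Each survivor therefore differs from $h_*$ on at most $4M$ earlier rounds.

For each contested round $t$, choose a survivor $h_t$ with $h_t(x_t)\ne h_*(x_t)$. Give $t$ the smallest color not used by any earlier round on which $h_t$ and $h_*$ differ. This uses at most $4M+1$ colors. Each color class is a sequence as in the definition of $\mathfrak e$, with $h_0=h_*$. So there are $n\le\mathfrak e(4M+1)$ contested rounds.

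Run Proposition 1 on the contested rounds, and output the final survivor with the smallest estimate. It agrees with $h_*$ on all other rounds, so (8) bounds its excess loss by $5R$.

By (4), probing costs at most $2pn+k$ labels, which is absorbed by the bound in Proposition 1(ii). If $M\ge1$, then $n/R\le C\mathfrak e\beta/\epsilon$, as required. If $M<1$, at most $n\le5\mathfrak e$ labels are requested in total. ∎

### C.2 Proof of Theorem 3, lower bounds

**Part (a).** The first term was proved in Section A.1. For the second, let $U=\min\{\mathfrak e,\lfloor1/(2\epsilon)\rfloor\}$. We may assume $U\ge2$, since otherwise the first term dominates. Take $x_1,\dots,x_U$ and $h_0,\dots,h_U$ from the definition of $\mathfrak e$.

Draw $i$ uniformly from $\{2,\dots,U\}$. Present $x_1,\dots,x_i$, followed by copies of $x_1$. Label the stream by $h_0$ or by $h_i$, each with probability $1/2$. The two labelings differ only in round $i$.

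Up to its decision in round $i$, the learner behaves as it would on $x_1,\dots,x_U$ labeled by $h_0$. So it requests $y_i$ with probability at most $\mathcal L/(U-1)$. If it does not, its output errs on $x_i$ with probability $1/2$, for an excess loss of at least $1>\epsilon U$. Hence $\mathcal L\ge(U-1)/2$.

**Part (b).** We first note that every infinite class has $\mathfrak e=\infty$. Repeatedly choose a point on which the remaining classifiers disagree, and keep a label shared by infinitely many of them. After any number of steps, take $h_0$ among those that remain and $h_i$ among those removed at step $i$. So part (a) proves the claim when $\beta<10\epsilon$.

Now let $\beta\ge10\epsilon$ and $\alpha=5\epsilon/\beta\le1/2$. By a theorem of Shelah and Hodges (see [28]), a class with $\ell=\infty$ contains thresholds of every size. That is, for every $n$ there are points $p_1,\dots,p_n$ and classifiers $h_0,\dots,h_n$ with $h_j(p_i)=+1$ exactly when $i>j$.

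Take $n=2^U-1$ and draw a uniform sign $\omega$. Starting from all $n$ points, present in each round the middle point of the current interval.

- With probability $\beta/2$ the round is noisy. Its label has mean $\omega\alpha$, and we continue with the left half.
- Otherwise the round is clean. Its label is $-1$, and we continue with the right half.

Every noisy point lies to the right of every clean point. So some $h^\circ\in\mathcal H$ is correct on the clean rounds and equals $\omega$ on the noisy ones.

Hold the budget $\mathcal L$ fixed and let $U\to\infty$. With probability $1-o(1)$, the stream is admissible and $G(h^\circ)=2.5\epsilon U+o(U)$. Let $\widehat\omega$ be the sign of $\sum_{t\text{ noisy}}\widehat h(x_t)$, with ties broken arbitrarily.

Given $\omega$, the view and the marks, the unrequested noisy labels are independent with mean $\omega\alpha$. So, outside an event of probability $o(1)$, $\widehat\omega\ne\omega$ implies $G(\widehat h)\le o(U)$. The excess loss is then at least $1.25\epsilon U-o(U)$. A PAC algorithm therefore has $\mathbb P(\widehat\omega\ne\omega)\le\delta+o(1)$.

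Each request hits a noisy round with probability $\beta/2$, and a noisy label carries KL divergence at most $3\alpha^2$ between $\omega=1$ and $\omega=-1$. By the chain rule, the divergence between the two laws of the view and marks is at most $\frac32\beta\alpha^2\mathcal L$. Pinsker's inequality gives $\mathcal L\ge c\beta/\epsilon^2$.

**Part (c).** Let $g=\max\{\ell-1,1\}$, or any positive integer if $\ell=\infty$. As in Section A.1, there is a padding example whose consistent classifiers shatter a binary tree of depth $g$. Take $m=m_0$ in (2), and draw a secret uniform sign $\omega$.

Present the padding $U-gm$ times, and then walk down the tree. At level $j$, present the current node $m$ times with independent uniform labels. Let $A_j$ and $B_j$ be the sums of the unrequested and the requested labels in this group. Follow the edge $\omega\,\mathrm{sign}(A_j)$, using a fresh uniform sign for $\mathrm{sign}(0)$.

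Conditions 1 and 3 of Lemma 1 are clear. Negating $\omega$, the tie-breaking signs and all unrequested noisy labels preserves both the probability of an outcome and the view. This gives condition 2.

If $\omega=1$, let $h^\circ$ agree with the padding and the path. Then
$$G(h^\circ)\ge\sum_j\big(|A_j+B_j|-2|B_j|\big).$$
If $\omega=-1$, let $h^\circ$ be a fixed classifier consistent with the padding. Then $G(h^\circ)$ is a sum of martingale differences and has conditional mean zero.

Suppose $\mathcal L\le\kappa gm$. Since $\mathbb EB_j^2=\mathbb En_j$, we have $\sum_j\mathbb E|B_j|\le g\sqrt{\kappa m}$. Therefore
$$\mathbb E\,G(h^\circ)\ge\tfrac12g\sqrt{m/2}-2g\sqrt{\kappa m}\ge g\sqrt m/10 .$$
The stream is admissible because $\beta\ge200\epsilon$, so Lemma 1 shows that the learner is not PAC. Hence $\mathcal L>\kappa gm_0\ge cg\beta^2/\epsilon^2$. ∎

### C.3 Proofs of the corollaries

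For Corollary 1, a finite class has $\mathfrak e<|\mathcal H|$ and $\ell<\infty$, while an infinite class has $\mathfrak e=\infty$. Substitute these into Theorem 3(a) and (b), and use $\beta/\epsilon\le\beta^2/\epsilon^2$. ∎

For Corollary 2, we use the coupling lemma of [29, 30]. For any integer $j$, the stream can be coupled with $n=jU$ IID draws from $\nu$ so that, with probability at least $1-Ue^{-\sigma j}$, each $x_t$ is among the $t$-th batch of $j$ draws. Take $j=\lceil C\log(2U)/\sigma\rceil$.

Let $\mathcal H'\subseteq\mathcal H$ be a smallest $1/n$-net for the distance $\nu(h\ne h')$. The standard packing bound for VC classes gives $\log|\mathcal H'|\le Cd\log n$. By the relative-deviation VC inequality, with probability $1-\delta/4$ every $h$ differs from its representative on at most $Cd\log n$ of the $n$ draws.

If this number exceeds $\epsilon U/2$, request all $U\le Cd\log(n)/\epsilon$ labels. Otherwise apply Proposition 1 and (8) to $\mathcal H'$, with $M=2\beta U$ and $R=\epsilon U/10$. Since $\log n\le C\log(2U/\sigma)$, both cases give the claimed bound. ∎

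## D Online Prediction

**Proof of Theorem 4, upper bound.** Let $M=\beta U$ and $R=\epsilon U/20$. The hypothesis on $U$ says that $R^2\ge3KM$. Since $M\ge20R$, it also gives $R\ge60K$. Run Algorithm 1 with
$$\lambda=\frac{K^2}{R^2},\qquad\eta=\frac K{2R},\qquad\gamma=\frac{64KM}{R^2}.$$
Apply Lemma 2 to an expert that matches a best arm $z_*$, and divide by $\eta$:
$$\Phi\le\mathrm{err}(z_*)+4R+\Big(\frac{2R}M+\frac{5K}R\Big)\Phi\le\mathrm{err}(z_*)+4R+\frac{4R}M\,\Phi .$$
Hence $\Phi\le1.5M$, and then $\Phi\le\mathrm{err}(z_*)+10R$.

The prediction loss in round $t$ has conditional mean $\phi_t$ and conditional variance at most $\phi_t$. By (3), with increments scaled by $K/R$, the total loss is at most $\Phi+K\Phi/R+R\le\Phi+2R$. This is at most $\mathrm{err}(z_*)+\epsilon U$.

Finally, $\sum_tP_t\le20KU/R+1.5\gamma M$, and (4) gives the label bound. The failure probabilities add up to less than $\delta$.

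**Lower bound.** Use the padding and the tree of depth $g=\max\{\ell-1,1\}$ from Section C.2. Let $\alpha=8\epsilon/\beta\le1/2$, and draw independent uniform signs $\omega_1,\dots,\omega_g$. At level $j$, present the current node $\lfloor\beta U/g\rfloor$ times with independent labels of mean $\omega_j\alpha$, and then follow the edge $\omega_j$. Fill the remaining rounds with the padding. This is an admissible fixed stream.

During level $j$, the learner's only information about $\omega_j$ comes from the $n_j$ labels it requests there. By the chain rule and Pinsker's inequality, each of its predictions at that level differs from $\omega_j$ with probability at least $\frac12\big(1-\alpha\sqrt{1.5\,\mathbb En_j}\big)$.

Let $V$ count these disagreements over all levels. If $\mathcal L\le g/(24\alpha^2)$, then $\mathbb E[\alpha V]\ge(3-o(1))\epsilon U$. We always have $\alpha V\le8\epsilon U$. So $\alpha V\ge2\epsilon U$ with probability at least $1/6-o(1)$.

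The regret against the classifier that agrees with the padding and the path is at least $\alpha V$ plus a martingale with bounded increments. For large $U$, it therefore exceeds $\epsilon U$ with probability greater than $1/10$. Hence $\mathcal L>g/(24\alpha^2)\ge c\,\ell\beta^2/\epsilon^2$. ∎
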